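\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lfree}{L_{\mathrm{free}}}
\newcommand{\Lvol}{L_{\mathrm{vol}}}
\newcommand{\Lor}{L_{\mathrm{or}}}
\title{Optimal List Sizes for Compressing Segmentation\\Ensembles under a Dice Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A stochastic segmenter can produce far more masks than anyone can store or inspect. We ask how many masks are needed to replace such an ensemble if the Dice score may fall at most $\tau$ below the ensemble mean, whatever the reference is. Keeping original members requires $\Theta(\tau^{-2})$ masks in the worst case. We show that newly constructed masks do much better, at every image resolution. With no information about the reference, $\lceil4/\tau\rceil$ equally weighted masks suffice, and this order is optimal. If the choice from the list may depend on the reference volume, the worst-case list size is exactly $\lceil1/\tau\rceil-1$ for all sufficiently small $\tau$, and at most $\lceil2/\tau\rceil-1$ for every $\tau$. It drops to $\Theta(\log^2(1/\tau))$ when member volumes differ by a bounded factor, and to $\log_2(1/\tau)+O(1)$ when they are equal. These three values stay the same if the selector sees the whole reference. At a one-point budget, eight masks and the reference volume can replace any equal-volume ensemble, whereas pruning can require more than 1,500 members. The guarantees are relative to the ensemble and concern Dice only.
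\end{abstract}

\section{Introduction}
A segmentation pipeline often holds many answers for one image. They come from training seeds, test-time augmentations, adaptation steps or samples of a generative model. Before use, this collection is reduced to one mask or a short list. The reference is unknown at that point, so the cost of the reduction cannot be measured directly.

Verma \cite{verma} treats the replacement of one mask by another, and computes the largest resulting Dice decrease over all references. That envelope is positive for any two distinct masks. The same paper examines how one bit about the reference changes it. Taking an ensemble as the baseline turns the envelope into a question about compression: \emph{how many masks preserve an ensemble's mean Dice within a budget for every reference, and how much does side information about the reference help?}

One fused mask is not enough. Consider two equally likely members with 100 and 10,000 pixels, and ignore smoothing. Any mask differs in volume from one of them by a factor of at least ten. With that member as the reference, the mask scores at most $2/11$, while the ensemble averages at least $1/2$. Keeping some of the members is also expensive: the worst-case loss with $L$ retained members has order $L^{-1/2}$.

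We construct new masks instead. For each reference volume, mean Dice is the average of one pixel profile over the reference. A list succeeds if its masks add up to this profile from below with small error. The profiles are monotone in the reference volume, so one rounding pass serves all volumes. When the members have comparable volumes, the profiles also have a rapidly convergent expansion, whose binary digits form a much shorter list.

The contributions are (i) the exact worst-case list size $\lceil1/\tau\rceil-1$ at small budgets, attained by a selector that knows only the reference volume; (ii) matching logarithmic and squared-logarithmic bounds for equal and comparable member volumes; and (iii) the optimal order $1/\tau$ for label-free selection, together with an exponential gap between having and lacking the volume.

\section{Related work}
\paragraph{Label fusion and mask lists.} Under squared loss, the averaged prediction is never worse than the average member \cite{krogh}. The example above rules out a Dice analogue. Fusion methods estimate one consensus from a rater model \cite{staple} or from overlap distances \cite{macchiato}. Multiple-choice learning \cite{mcl} and multi-hypothesis segmenters \cite{tyche,ssrb} return lists and score their best entry on annotated data. We use that best-entry score for our lower bounds, but require the guarantee for every reference, as in \cite{verma}. We know of no earlier determination of list sizes under this requirement.

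\paragraph{Kernel coresets.} Dice is a positive semidefinite kernel \cite{gower}, so an ensemble's mean score is a kernel density estimate. General results give subsets of size $O(\tau^{-2})$, which is optimal for common kernels in high dimension \cite{pt,karnin}. Bounds with nearly linear dependence on $1/\tau$ carry a factor $\sqrt d$ in dimension $d$ \cite{pt,karnin,bozzai}; here $d$ would be the number of pixels. To our knowledge, $O(\tau^{-2})$ was the best resolution-independent bound available for Dice. The lower bound $\lceil1/\tau\rceil-1$ from widely separated points is due to Phillips \cite{phillips}. Our result is that Dice lists with volume selection attain it.

\paragraph{Dice structure and rounding.} Linearity of expected Dice at a fixed cardinality underlies exact F-measure maximization \cite{gfm}. The full Dice matrix has rank quadratic in the number of pixels \cite{zhang}, so exact linear representations grow with resolution. We borrow sum-up rounding from integer optimal control \cite{sager} and a matrix-rounding theorem from \cite{doerr}. The digit counting behind our squared logarithm parallels the classical entropy calculation for analytic functions \cite{kt}.

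\section{Dice envelope of a mask list}
Let $\Omega$ be a finite pixel set and let $\varepsilon>0$ be the smoothing constant. Following \cite{verma}, adjoin an atom $*$ of measure $\varepsilon/2$ to $\Omega$ and to every mask. Ordinary pixels have measure one. We write $|A|$ for the resulting \emph{volume} and $\int_A$ for the corresponding weighted sum. Smoothed Dice is then
\[
D(A,Y)=\frac{2|A\cap Y|}{|A|+|Y|}.
\]
Adding $*$ to a set cannot lower its Dice against a mask. Our constructions may therefore use arbitrary subsets of $\Omega\cup\{*\}$ and add the atom at the end.

An \emph{ensemble} is a probability distribution $\mu$ on masks, with mean score $f(Y)=\E_{A\sim\mu}D(A,Y)$. Its \emph{volume ratio} is the largest member volume divided by the smallest. A list $B_1,\ldots,B_L$ is built from $\mu$ alone. A \emph{selector} returns $B_i$ with probability $w_i(Y)$, and the envelope of the list and selector is
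\begin{equation}
\max_Y\Bigl[f(Y)-\sum_{i=1}^L w_i(Y)D(B_i,Y)\Bigr]_+.
\label{eq:envelope}
\end{equation}
With one member and one listed mask, this is the envelope of \cite{verma}.

A \emph{label-free} selector has constant probabilities. A \emph{volume} selector may depend on $|Y|$. An \emph{oracle} selector may depend on all of $Y$, and so can return the best entry. Let $\Lfree(\tau,R)$, $\Lvol(\tau,R)$ and $\Lor(\tau,R)$ be the least list lengths that achieve envelope at most $\tau$ for every $\Omega$ and every ensemble of volume ratio at most $R$. Clearly $\Lor\leq\Lvol\leq\Lfree$.

\begin{theorem}[Optimal list sizes]
\label{thm:main}
Let $0<\tau<1$, and let $L_\bullet$ denote either $\Lvol$ or $\Lor$. Asymptotic statements refer to $\tau\to0$, and no constant depends on $\varepsilon$.
\begin{enumerate}
\item[(a)] Always $\lceil1/\tau\rceil-1\leq L_\bullet(\tau,\infty)\leq\lceil2/\tau\rceil-1$. There is an absolute $\tau_0>0$ such that
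\[
L_\bullet(\tau,\infty)=\lceil1/\tau\rceil-1\qquad\text{for all }\tau\leq\tau_0.
\]
\item[(b)] $L_\bullet(\tau,1)=\log_2(1/\tau)+O(1)$, and $L_\bullet(\tau,R)=\Theta_R(\log^2(1/\tau))$ for each fixed $1<R<\infty$.
\item[(c)] $\Lfree(\tau,\infty)\leq\lceil4/\tau\rceil$, and $\Lfree(\tau,1)\geq c/\tau$ for an absolute $c>0$.
\end{enumerate}
\end{theorem}
This section proves (a) and (b), and Section~\ref{sec:free} proves (c). Table~\ref{tab:sizes} evaluates the bounds at one Dice point.

\begin{table}[t]
\centering\small
\caption{Worst-case list sizes. The last column contains proved bounds for $\tau=0.01$.}
\label{tab:sizes}
\begin{tabular}{lllll}
\toprule Listed masks & Selector & Volume ratio & Size as $\tau\to0$ & One point\\\midrule
Members only & Any & Any & $\Theta(\tau^{-2})$ & $>1591$\\
Arbitrary & Label-free & Any & $\Theta(1/\tau)$ & $\leq400$\\
Arbitrary & Volume or oracle & Unbounded & $\lceil1/\tau\rceil-1$ & $99$ to $199$\\
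Arbitrary & Volume or oracle & $2$ & $\Theta(\log^2(1/\tau))$ & $\leq36$\\
Arbitrary & Volume or oracle & $1$ & $\log_2(1/\tau)+O(1)$ & $\leq8$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Fixed-volume reduction}
For $t>0$, define the profile and its height by
\[
W_t(x)=\E\,\frac{2t\,\one_A(x)}{|A|+t},\qquad h_t=\E\,\frac{2t}{|A|+t}.
\]
Exchanging sums gives two identities:
\begin{equation}
f(Y)=\frac1t\int_YW_t\quad\text{when }|Y|=t,\qquad\qquad \int W_t+t\,h_t=2t.
\label{eq:identities}
\end{equation}
The second identity converts any approximation from below into selection probabilities, whatever the volumes of the approximating sets.

\begin{lemma}[Selection from a profile]
\label{lem:select}
Fix $t>0$. Suppose that $c_i\geq0$, $\sum_ic_i\leq h_t$, and
\[
W_t-\tau\leq\sum_ic_i\one_{B_i}\leq W_t
\]
pointwise. Then one distribution on the list has expected Dice at least $f(Y)-\tau$ for all $Y$ of volume $t$.
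\end{lemma}
\paragraph{Proof.} Put $w_i=c_i(|B_i|+t)/(2t)$. By Eq.~\eqref{eq:identities}, $\sum_iw_i\leq(\int W_t+th_t)/(2t)=1$, and
\[
\sum_iw_iD(B_i,Y)=\frac1t\int_Y\sum_ic_i\one_{B_i}\geq f(Y)-\tau.
\]
Assigning the unused probability to any entry cannot lower the score. $\square$

\begin{proposition}[One rounding pass]
\label{prop:pass}
For every ensemble and every $L\geq1$, there are $L$ masks and a volume selector with envelope at most $2/(L+1)$.
\end{proposition}
\paragraph{Proof.} The map $t\mapsto h_t$ is a continuous increasing bijection from $[0,\infty]$ to $[0,2]$. Write $V(h_t,x)=W_t(x)$. Both $W_t(x)$ and $h_t-W_t(x)$ are nondecreasing in $t$, so $V(\cdot,x)$ is nondecreasing and 1-Lipschitz, with $V(0,x)=0$.

Let $\eta=2/(L+1)$ and $J_i=[i\eta,(i+1)\eta]$ for $0\leq i\leq L$. Let $c_i(h)$ be the length of $J_i\cap[0,h]$. We choose $B_1,\ldots,B_L$ in order so that
\[
e(h,x)=V(h,x)-\sum_{i=1}^Lc_i(h)\one_{B_i}(x)
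\]
stays in $[0,\eta]$. This holds on $J_0$. For $i\geq1$, let $d\in[0,\eta]$ be the increase of $V(\cdot,x)$ over $J_i$, and put $x$ in $B_i$ exactly when $e(i\eta,x)+d>\eta$. In either case $e((i+1)\eta,x)\in[0,\eta]$. On $J_i$ the error is nonincreasing if $x\in B_i$ and nondecreasing otherwise, so the bound holds throughout $J_i$. Since $\sum_ic_i(h)\leq h$, Lemma~\ref{lem:select} applies at every $t$. $\square$

\subsection{Members of comparable volume}
\begin{proposition}[Digit lists]
\label{prop:digits}
Let $k\geq1$ be an integer. A volume selector achieves envelope at most $2^{1-k}$ with $k$ masks if the volume ratio is one, and with $\lceil\log_2R\rceil\,k(k+1)/2$ masks if the ratio is at most $R>1$.
\end{proposition}
\paragraph{Proof.} First suppose all member volumes lie in $[s/2,s]$. Put $u_A=1-|A|/s\in[0,1/2]$ and $\rho=s/(s+t)$. Define
\[
P_j(x)=\E[u_A^j\one_A(x)],\qquad m_j=\E[u_A^j],
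\]
with $u_A^0=1$. Thus $0\leq P_j\leq m_j\leq2^{-j}$. Since $2t/(|A|+t)=2(1-\rho)/(1-\rho u_A)$,
\begin{equation}
W_t=2(1-\rho)\sum_{j\geq0}\rho^jP_j,\qquad h_t=2(1-\rho)\sum_{j\geq0}\rho^jm_j.
\label{eq:series}
\end{equation}
For $j<k$ with $m_j>0$, and $1\leq l\leq k-j$, let $B_{jl}$ be the set where the $l$th binary digit of $P_j/m_j$ equals one. Here we expand $1$ as $0.11\ldots$. These sets do not depend on $t$. For every $j\geq0$,
\[
0\leq P_j-m_j\sum_l2^{-l}\one_{B_{jl}}\leq2^{-k},
\]
where the sum is empty if $j\geq k$ or $m_j=0$. By Eq.~\eqref{eq:series}, the coefficients $c_{jl}=2(1-\rho)\rho^jm_j2^{-l}$ satisfy Lemma~\ref{lem:select} with $\tau=2^{1-k}$.

There are at most $k(k+1)/2$ sets. If all volumes equal $s$, only the $k$ sets with $j=0$ occur. For general $R$, split the members into at most $\lceil\log_2R\rceil$ groups of ratio at most two. The selector draws a group according to its probability and then uses that group's selector. $\square$

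\medskip
For equal volumes, the list is simply the first $k$ bit planes of the ensemble's probability map.

\subsection{Exact size for unrestricted ensembles}
Volumes alone bound Dice:
\begin{equation}
D(A,Y)\leq\kappa(|A|,|Y|),\qquad\kappa(a,t)=\frac{2\min(a,t)}{a+t}.
\label{eq:kappa}
\end{equation}
Hence the separated-point argument of \cite{phillips} applies. Let $n=\lceil1/\tau\rceil-1$, so $1/n>\tau$. Take $n$ equally likely members whose consecutive volumes differ by factors exceeding $\rho^2$. A listed mask is within a factor $\rho$ of at most one of them. If the list has fewer than $n$ entries, some member $Y$ has Dice at most $2/\rho$ with every entry, whereas $f(Y)\geq1/n$. Taking $\rho$ large gives $\Lor(\tau,\infty)\geq n$.

The next theorem, applied with $n=\lceil1/\tau\rceil$, matches this bound. Together with Proposition~\ref{prop:pass}, it proves Theorem~\ref{thm:main}(a).

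\begin{theorem}[One mask per unit of mass]
\label{thm:exact}
For every sufficiently large integer $n$, every ensemble has a list of $n-1$ masks and a volume selector with envelope at most $1/n$.
\end{theorem}
Volume ranges that carry much probability are cheap by Proposition~\ref{prop:digits}. Elsewhere the mean score is small, and one coarse mask can match it across many volumes. The range served by that mask widens as the score approaches the budget, which is what makes the count exact.

\paragraph{Proof.} Put $\nu=n\mu$, $F=nf$, $M=n^{1/4}$ and
\[
H(t)=\int\kappa(|A|,t)\,d\nu(A).
\]
Then $F(Y)\leq H(|Y|)$, and we need expected Dice at least $(F(Y)-1)/n$. Nothing is required when $F(Y)\leq1$.

Partition the positive volumes into blocks $[n^{2j},n^{2j+2})$, $j\in\mathbb Z$. A block is \emph{heavy} if its members have $\nu$-mass at least $M$. Let $n_h$ be the total mass of the heavy blocks. The \emph{neighborhood} of $t$ consists of its block and the two adjacent blocks. Any $a$ outside it satisfies $\kappa(a,t)\leq2/n^2$. Call $t$ \emph{light} if its neighborhood has no heavy block. In that case $H(t)\leq3M+2/n$.

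\emph{Volumes that are not light.} For each heavy block, condition $\mu$ on the five blocks centered there. Apply Proposition~\ref{prop:digits} with $R=n^{10}$ and $k=\lceil\log_2(4n)\rceil$. This gives envelope at most $1/(2n)$ using $O(\log^3n)$ masks, which is at most $M/2$ for large $n$. If $t$ is not light, one such group of five blocks contains its neighborhood. The corresponding selector then loses at most $1/(2n)+2/n^2\leq1/n$ against $\mu$. There are at most $n_h/M$ heavy blocks, so this step uses at most $n_h/2$ masks.

\emph{A coarse mask for light volumes.} For $s>0$, let $\nu_s$ be $\nu$ restricted to the nonheavy blocks in or below the neighborhood of $s$. Define
\[
U_s(x)=\int\frac{2s\,\one_A(x)}{|A|+s}\,d\nu_s(A),\qquad G_s=\{x:U_s(x)>1/2\}.
\]
Members in the neighborhood contribute at most $6Ms$ to $\int U_s$. Lower members have volume at most $s/n^2$ and contribute at most $2s/n$. Therefore $|G_s|\leq14Ms$.

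Let $Y$ have light volume $t\leq s$, and suppose $F(Y)>1$. The part of $nW_t$ due to the neighborhood of $t$ is at most $6M$. It is also at most $U_s$, because $2t/(a+t)$ increases with $t$. Hence
\[
1<F(Y)\leq\frac2n+\frac12+\frac{6M|G_s\cap Y|}{t}.
\]
For $n\geq8$ this yields $|G_s\cap Y|\geq t/(24M)$. Since $|G_s|+t\leq15Ms$,
\begin{equation}
D(G_s,Y)\geq\frac{t}{180M^2s}.
\label{eq:coarse}
\end{equation}
There are finitely many possible reference volumes. To each light one with $H(t)>1$, assign the interval
\[
I_t=\Bigl[t,\ \frac{300M\,t}{H(t)-1}\Bigr].
\]
Its right endpoint is at least $100t$. For large $n$ we have $n\geq54000M^3$. If $s\in I_t$, Eq.~\eqref{eq:coarse} then gives $nD(G_s,Y)\geq H(t)-1\geq F(Y)-1$ whenever $|Y|=t$ and $F(Y)>1$. Thus $G_s$ serves every reference of volume $t$.

Repeatedly choose the smallest remaining right endpoint $s$, list $G_s$, and discard the intervals containing $s$. Suppose this takes $q$ steps. All light volumes are now served, and the $q$ intervals whose endpoints were chosen are pairwise disjoint.

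\emph{Counting the coarse masks.} We claim that
\begin{equation}
q<n-n_h/2.
\label{eq:count}
\end{equation}
This is clear if $q=0$. Otherwise let $t_1<\cdots<t_q$ be the left endpoints of the disjoint intervals. Put $r_j=t_j/t_{j+1}$ for $1\leq j<q$, and $r_0=r_q=0$. Disjointness and $H(t_q)>1$ give $r_j<1/100$ and $H(t_j)>1+300Mr_j$. With $\Psi(a)=\sum_j\kappa(a,t_j)$, we obtain
\begin{equation}
\int\Psi(|A|)\,d\nu>q+300M\sum_jr_j.
\label{eq:psilower}
\end{equation}
For an upper bound, use $\kappa(a,t)\leq2\min(a/t,t/a)$ and sum geometric series.
\begin{itemize}
\item If $a$ is in a heavy block, it lies outside the neighborhood of every $t_j$. So $\Psi(a)\leq\frac{100}{99}\cdot4n^{-2}<1/2$.
\item If $a$ is within a factor three of $t_j$, then $\Psi(a)\leq1+7(r_{j-1}+r_j)$. Members with such volumes have mass at most $3M$, because $t_j$ is light.
\item Otherwise, the $t_j$ nearest to $a$ in ratio differs from it by a factor exceeding three. The nearest one on the other side, if any, differs by a factor exceeding ten. So $\Psi(a)\leq\frac12+\frac2{11}+\frac{100}{99}\bigl(\frac2{300}+\frac2{1000}\bigr)<1$.
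\end{itemize}
It follows that
\[
\int\Psi(|A|)\,d\nu\leq n-\frac{n_h}2+42M\sum_jr_j.
\]
Comparison with Eq.~\eqref{eq:psilower} proves Eq.~\eqref{eq:count}. The whole list has at most $q+n_h/2<n$ entries, hence at most $n-1$. Pad it arbitrarily if it is shorter. $\square$

\subsection{Information limit for comparable volumes}
The remaining lower bounds use pixel counts and unsmoothed Dice. For a reference with $t$ pixels, smoothing raises any score by an amount in $[0,\varepsilon/t]$. All references below can be made arbitrarily large.

A list need only dominate the ensemble's score, so it need not in general encode the profiles. We show that it must do so when the members share a large core.

\begin{proposition}[Digit lower bound]
\label{prop:entropy}
For each $R>1$ there is $c_R>0$ such that
\[
\Lor(\tau,R)\geq k\log_2(1/\tau)-c_Rk^2
\]
for all integers $k\geq1$ and all $0<\tau<1$. For $R=1$ the same holds with $k=1$.
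\end{proposition}
\paragraph{Proof.} Let $L=\Lor(\tau,R)$. Choose a rational $\gamma\in(0,1]$ with $1+\gamma\leq R$; if $R=1$, take $\gamma=1$. Let $\Omega$ consist of a core and a set $S$, each with $N$ pixels, where $N$ is large and suitably divisible. Divide $[0,1]^k$ into equal cubes of side at most $\tau$. Label each $x\in S$ by a cube center $u(x)$, using all centers equally often.

For $1\leq i\leq k$, let $p_i=1$ on the core and $p_i(x)=(u_i(x)+\gamma i/k)/2$ on $S$. Its sum is the integer
\[
a_i=N\Bigl(\frac54+\frac{\gamma i}{2k}\Bigr).
\]
A point of the unit cube with integer sum $a_i$ is a convex combination of binary points with that sum. So $p_i$ is the probability map of an ensemble of $a_i$-pixel masks. Let $\mu$ be the equal mixture of these $k$ ensembles. Its volume ratio is at most $R$, so it has a list $B_1,\ldots,B_L$ with oracle envelope at most $\tau$.

\emph{From the oracle to a mixture.} Fix $t=jN/k$ with $1\leq j\leq k$. On $P=\{y\in[0,1]^\Omega:\sum_xy(x)=t\}$, define
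\[
g_i(y)=\frac1t\sum_xy(x)\Bigl(W_t(x)-\frac{2t\,\one_{B_i}(x)}{|B_i|+t}\Bigr).
\]
For binary $y$, the envelope gives $\min_ig_i(y)\leq\tau+\varepsilon/t$. For any $y\in P$, consider the polytope of points in $P$ with the same values of $g_1,\ldots,g_L$. A vertex of it has at most $L+1$ fractional coordinates. Rounding these while preserving their sum changes each $g_i$ by at most $2(L+1)/t$. Thus $\min_ig_i\leq2\tau$ on $P$ when $N$ is large.

By the minimax theorem, some probability vector $w$ has $\sum_iw_ig_i\leq2\tau$ on $P$. Put $c_i=2tw_i/(|B_i|+t)$ and $\Delta=W_t-\sum_ic_i\one_{B_i}$. Then
\begin{equation}
\frac1t\sum_xy(x)\Delta(x)\leq2\tau\qquad(y\in P).
\label{eq:onesided}
\end{equation}

\emph{From domination to approximation.} On the core, $W_t=h_t$. Taking $y$ supported there gives $h_t-\sum_ic_i\leq2\tau$. Since $\sum_ic_i(|B_i|+t)=2t$, Eq.~\eqref{eq:identities} implies
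\[
\sum_x\Delta(x)=t\Bigl(\sum_ic_i-h_t\Bigr)\geq-2\tau t.
\]
Writing a bar for the average over $\Omega$, we have $\bar\Delta\geq-\tau$. Let $\sigma=\operatorname{sign}(\Delta-\bar\Delta)$. The point $y=\frac{t}{2N}\bigl(1+\frac{\sigma-\bar\sigma}2\bigr)$ belongs to $P$, and Eq.~\eqref{eq:onesided} becomes
\[
\bar\Delta+\tfrac12\,\overline{|\Delta-\bar\Delta|}\leq2\tau.
\]
Hence $|\Delta-\bar\Delta|$ averages at most $6\tau$ on $\Omega$ and at most $12\tau$ on $S$. In other words, $W_t$ is approximated on $S$, with mean error at most $12\tau$, by a function of the $L$ membership bits $\one_{B_i}(x)$.

\emph{Counting membership patterns.} On $S$, the vector $(W_{jN/k}(x))_{j=1}^k$ equals $Tu(x)$ plus a constant vector, where
\[
T_{ji}=\frac1k\cdot\frac{j/k}{a_i/N+j/k}.
\]
By Markov's inequality, for at least half of $S$ this vector is within $\ell_1$ distance $24k\tau$ of one of $2^L$ points. The row sums of $T$ are at most one, so moving $u(x)$ inside its cube adds at most $k\tau$ to that distance. Comparing Lebesgue volumes gives
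\begin{equation}
\tfrac12|\det T|\leq2^L\frac{(50k\tau)^k}{k!}\leq2^L(50e\tau)^k.
\label{eq:volume}
\end{equation}
Let $v=\prod_{1\leq i<j\leq k}(j-i)/k$, so that $v\geq(k!/k^k)^k\geq e^{-k^2}$. Cauchy's determinant formula yields
\[
|\det T|=\frac{k!}{k^{2k}}\cdot\frac{(\gamma/2)^{k(k-1)/2}\,v^2}{\prod_{i,j}(a_i/N+j/k)}\geq2^{-O_\gamma(k^2)},
\]
because every factor in the last denominator is less than three. Taking logarithms in Eq.~\eqref{eq:volume} finishes the proof. $\square$

\medskip
Take $k=1$ when $R=1$, and $k=\lfloor\log_2(1/\tau)/(2c_R)\rfloor$ otherwise. With Proposition~\ref{prop:digits}, this proves Theorem~\ref{thm:main}(b).

\begin{corollary}[Bits of supervision]
Suppose an observer who knows $\mu$ and $Y$ sends a fixed-length message, from which one mask is decoded deterministically using $\mu$. The worst-case number of bits needed to guarantee Dice at least $f(Y)-\tau$ is
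\[
\log_2\log_2\frac1\tau+O(1),\qquad2\log_2\log_2\frac1\tau+O_R(1),\qquad\log_2\frac1\tau+O(1)
\]
for $R=1$, fixed $1<R<\infty$, and $R=\infty$, respectively.
\end{corollary}
Indeed, a decoder for $b$ bits is an oracle list of length $2^b$. Three bits suffice for any equal-volume ensemble at a one-point budget.

\section{Label-free lists}
\label{sec:free}
\subsection{Equal weights and a two-sided bound}
Without the reference volume, a selector cannot compensate for the volumes of the listed masks. We therefore control those volumes during rounding. We use the following form of \cite[Theorem~1]{doerr}: a matrix with entries in $[0,1]$ can be rounded to a binary matrix so that every initial partial sum of every row and column changes by less than one.

\begin{theorem}[Equal-weight compression]
\label{thm:free}
For every ensemble and every $L\geq1$, there are masks $B_1,\ldots,B_L$ such that
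\[
\Bigl|f(Y)-\frac1L\sum_{i=1}^LD(B_i,Y)\Bigr|\leq\frac4L\qquad\text{for every }Y.
\]
\end{theorem}
\paragraph{Proof.} Arrange the members along $(0,L]$ in nondecreasing order of volume, giving $A$ a half-open interval of length $L\mu(A)$. Let $A_s$ be the member at position $s$. Round the matrix
\[
p_i(x)=\int_{i-1}^i\one_{A_s}(x)\,ds\qquad(1\leq i\leq L,\ x\in\Omega),
\]
and let $B_i$ be the mask given by row $i$. Its pixel count is an integer less than one away from the mean count on $(i-1,i]$. So $|B_i|$ lies between the least and greatest member volumes on that interval. In particular, $|B_1|\leq\cdots\leq|B_L|$.

For $u>0$, let $s(u)=L\mu\{A:|A|\leq u\}$ and $j(u)=\#\{i:|B_i|\leq u\}$. We have $|B_i|\leq u$ if $i\leq s(u)$, and $|B_i|>u$ if $i-1\geq s(u)$. Thus $|j(u)-s(u)|<1$. Combined with the column bounds, this shows that
\[
e(u,x)=\int_0^{s(u)}\one_{A_s}(x)\,ds-\sum_{i\leq j(u)}\one_{B_i}(x)
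\]
satisfies $|e(u,x)|<2$, including at $x=*$. Let $t=|Y|$. Using $1/(a+t)=\int_a^\infty(u+t)^{-2}du$, we get
\[
Lf(Y)-\sum_iD(B_i,Y)=\int_0^\infty\frac{2\int_Ye(u,\cdot)}{(u+t)^2}\,du.
\]
The absolute value is at most $4t\int_0^\infty(u+t)^{-2}du=4$. $\square$

\subsection{What the reference volume changes}
Equal member volumes shorten the list exponentially for a volume selector. They do not change its order for a label-free selector, even with unequal weights.

\begin{proposition}[Label-free limit]
\label{prop:freelower}
If $\tau\leq1/4608$, then $\Lfree(\tau,1)>\lfloor1/(8\tau)\rfloor/96$.
\end{proposition}
\paragraph{Proof.} Measure volume in a large unit of pixels, so that the unsmoothed loss on the references below is at most $2\tau$. Put $m=\lfloor1/(8\tau)\rfloor$. Take a core and $m$ petals of volume one each, and a background of volume $47$, all disjoint. A member is the core together with one uniformly chosen petal. Let $b$ be the random volume returned by a label-free selector with envelope at most $\tau$.

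The reference formed by the core and the background has mean score $1/25$. Therefore $\E[2/(b+48)]\geq1/25-2\tau$, and
\[
\Pr(b>48)\leq2\,\E\frac{b}{b+48}\leq\frac2{25}+96\tau.
\]
Suppose the list has at most $m/96$ entries. Those of volume at most $48$ then all miss a subset $Z$ of the petals with volume at least $m/2$. Choose $Y$ uniformly among the subsets of $Z$ of volume one. Every such $Y$ has $f(Y)=2/(3m)$. Averaged over $Y$, any mask has Dice at most $4/m$, and the entries of volume at most $48$ score zero. Hence
\[
\frac2{3m}\leq2\tau+\frac4m\Bigl(\frac2{25}+96\tau\Bigr),
\]
which gives $26/75\leq2\tau m+384\tau\leq1/4+1/12$. This is false. $\square$

\medskip
Theorem~\ref{thm:free} and Proposition~\ref{prop:freelower} prove Theorem~\ref{thm:main}(c); for larger $\tau$ its lower bound is trivial once $c$ is small.

\subsection{Comparison with pruning}
For completeness, we check that the usual sampling and anticoncentration bounds \cite{pt,mirrokni} hold for Dice lists restricted to members. The identity
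\[
D(A,Y)=\int_0^\infty2e^{-s|A|}e^{-s|Y|}\,|A\cap Y|\,ds
\]
writes Dice as an inner product of unit vectors. The mean of $L$ independently sampled member vectors has expected squared error at most $1/L$. Some sample therefore has label-free envelope at most $L^{-1/2}$.

Conversely, let $\Omega=\{-1,1\}^m$ and let $\mu$ be uniform on the equal-volume masks $A_i=\{x:x_i=1\}$. Retain $L=2r+1$ distinct members. Let $Y$ be the set where the retained coordinates have negative sum. Without smoothing, discarded members score $1/2$ and retained members score $1/2-\beta$, where
\[
\beta=\frac12\binom{2r}{r}4^{-r}\geq\frac1{\sqrt{2\pi L}}
\]
by Wallis's inequality. Even an oracle loses $(1-L/m)\beta$. Letting $m$ grow removes the smoothing error and shows that pruning needs order $\tau^{-2}$ members. Since $2\pi\cdot1591<10^4$, it can need more than $1591$ at one point.

\section{Discussion and limitations}
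The exact formula in Theorem~\ref{thm:main}(a) is proved only for very small budgets. The estimates above work with $\tau_0=2^{-100}$, and we have not optimized them. At practical budgets the unrestricted list size is determined only within a factor of about two. We do not know whether the formula holds for every $\tau$. The leading label-free constant, which lies between one and four for unrestricted ensembles, is also open.

The baseline is the mean of the members' Dice scores. A fused mask may exceed that mean on the actual reference. Guarantees for label-free and volume selectors hold in expectation over their own random choice, while the oracle guarantee is deterministic. The reference volume is additional supervision, although it need not be exact in Propositions~\ref{prop:pass} and~\ref{prop:digits}. Because $2t/(a+t)$ is $\frac12$-Lipschitz in $\ln t$, supplying $t'$ in place of $t$ adds at most $|\ln(t'/t)|$ to their envelopes.

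The listed masks need not be plausible shapes. Low-order bit planes can be highly fragmented, and nothing here controls boundaries or connectivity. The proofs also rely on linearity at fixed reference volume. Mean IoU lacks this property, so the results do not transfer to it through the Dice--Jaccard transform.

\section{Conclusion}
The number of masks needed to stand in for an ensemble can be bounded independently of its size and resolution. Constructing new masks reduces the label-free cost from quadratic to linear in $1/\tau$. Knowing the reference volume brings the cost down to the separated-scales lower bound at small budgets, and to a polylogarithm for members of comparable volume. In these worst-case laws, the rest of the reference provides no further saving.

\paragraph{Reproducibility and assistance.} No experiments are reported, and every number in Table~\ref{tab:sizes} follows from the proofs. The results and text were produced by an AI system and have not been machine-verified.

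\end{document}
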